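\documentclass[reqno]{article}
\usepackage{fullpage}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Sn}{\mathcal{S}^{n-1}_0}
\newcommand{\ones}{{\bf 1}}
\newcommand{\m}{\mathrm{med}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}

\title{A Short Convergence Proof for the Adaptive Total Variation\\ Balanced Cut Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorem of Bresson, Laurent, Uminsky and
von Brecht \cite{BLUV13} for their adaptive balanced cut algorithm, which interrupts each inner total
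variation minimization as soon as a descent test is passed. The proof rests on one estimate for the
distance from the current iterate to any point that passes the test. Summing the estimate gives the
global behavior of the iterates. Applying it along the segment traced by a step gives the local theory,
by the intermediate value theorem. A pointwise lower bound on the step shows that accumulation points
are critical. We also give a direct proof of this last property for the primal-dual solver used in
practice, a case that \cite{BLUV13} left open.
\end{abstract}

\section{Introduction}

Total variation minimization began as a method of image restoration \cite{ROF92} and now underlies a
family of clustering algorithms \cite{SB10,HB10,BLUV12,BLUV13,JSH13}. Consider a connected graph with
vertices $V=\{x_1,\ldots,x_n\}$, $n\ge2$, and weights $w_{ij}\ge0$. We identify a function on $V$ with a
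vector $f\in\R^n$ and write
$$
\|f\|_{TV}=\sum_{i,j}w_{ij}|f_i-f_j|.
$$
The Balanced Cut problem asks for a set $S\subset V$ that minimizes
$\mathrm{Cut}(S,S^c)/\min(|S|,|S^c|)$. It has an exact continuous relaxation \cite{SB10,BLUV12}:
\begin{equation}\label{eq:energy}
\text{Minimize}\quad E(f):=\frac{\|f\|_{TV}}{\|f-\m(f)\ones\|_1}\qquad
\text{over non-constant } f\in\R^n,
\end{equation}
where $\m(f)$ is the $\lceil n/2\rceil$-th smallest entry of $f$.

The steepest descent algorithm of \cite{BLUV12} lowers $E$ by solving one convex total variation problem
per step, and its analysis assumes that these problems are solved exactly. Jost, Setzer and Hein
\cite{JSH13} placed the algorithm in a larger family and noted that descent survives an inexact solve.
Bresson, Laurent, Uminsky and von Brecht \cite{BLUV13} proposed to stop the inner solver at its first
iterate with sufficient descent, and they proved that the resulting adaptive algorithm keeps the
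convergence properties of the exact one. Theirs is the only proof of this result that we know. Related
inexact methods, such as that of Zhang and Yamada \cite{ZY23}, combine a descent test with a second test
on a residual, so their analysis does not cover this algorithm.

The proof in \cite{BLUV13} has three stages. The first bounds the inner solutions and treats their
normalization through limit points. The second shows that accumulation points are critical, by
extracting nested subsequences until the number of inner iterations is constant. The third treats local
minima. It extracts further subsequences, passes to the limit in the stopping test, and perturbs the
limit to reach a contradiction. Stability is then obtained from a general lemma of \cite{BLUV12}.

In this work we replace these stages by three inequalities that concern a single step of the algorithm
(Lemmas \ref{lem:step}, \ref{lem:lower} and \ref{lem:cross}). The key idea is to estimate every point that
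satisfies the descent inequality, whether or not the solver produces it. For the test used in the local
theory these points form a convex set. A step is therefore a continuous path along which the estimate
holds, and such a path cannot climb out of a well of the energy. This removes the whole limiting argument
of the third stage, together with the appeal to \cite{BLUV12}. Nowhere do we need to follow the inner
solutions or the stopping indices along a subsequence.

Several ingredients are borrowed. The descent inequality \eqref{eq:exact} is from \cite{BLUV12,BLUV13},
and subgradients of mean zero were introduced in \cite{HB10}. Lemma \ref{lem:lower} combines two
observations of \cite{BLUV13}: the test is an open condition, and a convergent periodic sequence is
constant. Convex combinations also appear in \cite{BLUV13}, where they are formed after passing to the
limit. Trapping iterates by joining them with paths inside a sublevel set is an idea that Jacobson and
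Fessler \cite{JF07} used for majorize-minimize algorithms, and it goes back to the Lagrange--Dirichlet
stability argument. The connectedness of the set of accumulation points is due to Ostrowski
\cite{Ost73}. We prove all of these facts where they are needed.

\section{The Adaptive Algorithm}

The iterates lie in $\Sn:=\{f\in\R^n:\|f\|_2=1,\ \m(f)=0\}$. A non-constant $u$ is brought back to this
set by the map
$$
P(u):=\frac{u-\m(u)\ones}{\|u-\m(u)\ones\|_2}.
$$
For $f\in\Sn$, let $\partial_0\|f\|_1$ be the set of subgradients of the $\ell_1$ norm at $f$ that have
mean zero. It is not empty, because at most half of the entries of $f$ are positive and at most half are
negative. Each $v\in\partial_0\|f\|_1$ defines an inner problem, with solution
\begin{equation}\label{eq:rof}
H(f,v):=\underset{u\in\R^n}{\arg\min}\left\{\|u\|_{TV}+\frac{E(f)}{2}\|u-f-v\|_2^2\right\}.
\end{equation}
We call $f$ a \emph{critical point} if $E(f)v\in\partial\|f\|_{TV}$ for some $v\in\partial_0\|f\|_1$. By
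the optimality condition for \eqref{eq:rof}, this inclusion is equivalent to $H(f,v)=f$.

An inner solver produces approximations $\Phi^1(f,v)=f,\ \Phi^2(f,v),\ldots$ of $H(f,v)$. Fix
$\theta\in(0,1)$. Algorithms 2 and 3 of \cite{BLUV13} accept an approximation $u$ when, respectively,
\begin{align}
E(f)&>E(u)+\frac{\theta E(f)\|u-f\|_2^2}{\|u-\m(u)\ones\|_1}\qquad(u\text{ non-constant}),
\tag{T1}\label{T1}\\
\|f\|_{TV}&>\|u\|_{TV}+\theta E(f)\|u-f\|_2^2-E(f)\langle v,u-f\rangle.\tag{T2}\label{T2}
\end{align}

\begin{algorithm}[h]
\caption{The adaptive algorithm of \cite{BLUV13}}
\begin{algorithmic}
\STATE Choose $f^0\in\Sn$ and one of the tests \eqref{T1}, \eqref{T2}.
\FOR{$k=0,1,2,\ldots$}
\STATE Choose $v^k\in\partial_0\|f^k\|_1$. If $H(f^k,v^k)=f^k$, stop.
\STATE Let $h^k$ be the first of the iterates $\Phi^m(f^k,v^k)$ that passes the test.
\STATE $f^{k+1}=P(h^k)$
\ENDFOR
\end{algorithmic}
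\end{algorithm}

As in the analysis of \cite{BLUV13}, we impose no outer tolerance and no cap on the inner loop. If the
algorithm stops at step $k$ we put $h^j=f^j=f^k$ for $j\ge k$. We write $\A(f)$ for the set of possible
successors of $f$ as $v$ varies. The hypotheses on the solver are those of \cite{BLUV13}. (There the
solver is written as a function of $(E(f),f+v)$, which depends continuously on $(f,v)$.)

\begin{assumption}[Convergence]\label{as:conv}
$\Phi^m(f,v)\to H(f,v)$ as $m\to\infty$, for each pair $(f,v)$.
\end{assumption}
\begin{assumption}[Continuity]\label{as:cont}
Each $\Phi^m$ is a continuous function of $(f,v)$.
\end{assumption}
\begin{assumption}[Semigroup Property]\label{as:semi}
$\Phi^l(f,v)=\Phi^m(f,v)$ implies $\Phi^{l+1}(f,v)=\Phi^{m+1}(f,v)$.
\end{assumption}

For $f^*\in\Sn$ let $\B_\epsilon(f^*):=\{f\in\Sn:\|f-f^*\|_2\le\epsilon\}$. We call $f^*$ a \emph{local
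minimum} if $E\ge E(f^*)$ on some $\B_\epsilon(f^*)$, and a \emph{strict local minimum} if $E>E(f^*)$ on
some $\B_\epsilon(f^*)\setminus\{f^*\}$.

\begin{theorem}\label{thm:main}
Let Assumption \ref{as:conv} hold. Parts 1--3 apply to both tests.
\begin{enumerate}
\item \underline{Monotonicity}: Every inner loop is finite, every $h^k$ is non-constant, and
$E(f^{k+1})<E(f^k)$ until the algorithm stops.
\item \underline{Global Behavior}: The $h^k$ are bounded, and
$$
\|h^k-f^k\|_2\to0,\qquad \m(h^k)\to0,\qquad \|f^{k+1}-f^k\|_2\to0.
$$
The sequence $\{f^k\}$ either converges or has a continuum in $\Sn$ as its set of accumulation points.
\item \underline{Critical Point Property}: Under Assumptions \ref{as:cont} and \ref{as:semi}, every
accumulation point of $\{f^k\}$ is a critical point.
\item \underline{Local Behavior}: Let the test be \eqref{T2}, and let $f^*\in\Sn$ be a local minimum.
\begin{enumerate}
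\item If $f^j\to f^*$ is any sequence in $\Sn$ and $z^j\in\A(f^j)$, then $z^j\to f^*$.
\item If $f^*$ is strict, then for each $\epsilon>0$ there is $\gamma>0$ such that every run with
$f^0\in\B_\gamma(f^*)$ stays in $\B_\epsilon(f^*)$.
\item If $f^*$ is strict and Assumptions \ref{as:cont} and \ref{as:semi} hold, then every run that starts
close enough to $f^*$ converges to $f^*$.
\end{enumerate}
\end{enumerate}
\end{theorem}

This theorem gathers results that \cite{BLUV13} states separately. Part 2 corresponds to Lemma 1 and
Corollary 1 there, part 4(a) is closedness at local minima (the CLM property), and part 4(b) is the
Lyapunov stability of Lemma 2. For further local conclusions \cite{BLUV13} refers to \cite{BLUV12}. We
prove the local convergence statement 4(c) directly.

\section{Notation and Global Properties of the Algorithm}

\subsection{Notation}

Put $T(u):=\|u\|_{TV}$ and $B(u):=\|u-\m(u)\ones\|_1=\min_c\|u-c\ones\|_1$. The median is $1$-Lipschitz
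in the maximum norm. Hence $\Sn$ is compact, and $E=T/B$ and $P$ are continuous at non-constant
functions. Clearly $E(P(u))=E(u)$. Since the graph is connected, $\alpha:=\min_{\Sn}E$ is positive.

The condition $v\in\partial_0\|f\|_1$ means
$$
\|v\|_\infty\le1,\qquad\langle v,\ones\rangle=0,\qquad\langle v,f\rangle=\|f\|_1.
$$
The pairs $(f,v)$ with $f\in\Sn$ and $v\in\partial_0\|f\|_1$ therefore form a compact set $\K$. Given
such a pair we abbreviate $\lambda=E(f)$, $H=H(f,v)$ and $\Phi^m=\Phi^m(f,v)$. Then
\begin{equation}\label{eq:v}
\lambda\langle v,f\rangle=T(f),\qquad
\langle v,u\rangle=\langle v,u-\m(u)\ones\rangle\le B(u)\quad\text{for all }u.
\end{equation}
The tests \eqref{T1} and \eqref{T2} now read $D(u)<0$ and $Q(u)<0$, where
\begin{align*}
D(u)&:=T(u)-\lambda B(u)+\theta\lambda\|u-f\|_2^2,\\
Q(u)&:=T(u)-\lambda\langle v,u\rangle+\theta\lambda\|u-f\|_2^2.
\end{align*}
Both functions are jointly continuous in $(f,v,u)$, and
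\begin{equation}\label{eq:DQ}
D\le Q,\qquad D(f)=Q(f)=0,\qquad Q\text{ is convex in }u.
\end{equation}

\subsection{Descent and Vanishing Steps}

We first check that the inner loop ends. The optimality condition $\lambda(f+v-H)\in\partial T(H)$ gives
$T(f)\ge T(H)+\lambda\langle f+v-H,f-H\rangle$. By \eqref{eq:v} this is the inequality
\begin{equation}\label{eq:exact}
Q(H)\le-(1-\theta)\lambda\|H-f\|_2^2.
\end{equation}
If $H\ne f$, Assumption \ref{as:conv} then shows that $D(\Phi^m)\le Q(\Phi^m)<0$ for all large $m$.

\begin{lemma}[Upper Bound on a Step]\label{lem:step}
There is a constant $C$, depending only on $n$, $\theta$ and $\alpha$, with the following property. If
$f\in\Sn$ and $D(u)\le0$, then $u$ is non-constant and
\begin{equation}\label{eq:step}
\max\left\{\|u-f\|_2^2,\ \|P(u)-f\|_2^2\right\}\le C\big(E(f)-E(u)\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $r=\|u-f\|_2$. A constant $u$ would have $D(u)=\theta\lambda r^2>0$. So $u$ is non-constant, and the
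hypothesis says
$$
\theta\lambda r^2\le B(u)\big(\lambda-E(u)\big).
$$
Dropping $E(u)$ gives $\theta r^2\le B(u)\le\|u\|_1\le\sqrt n(1+r)$. Thus
$r-1\le r^2/(1+r)\le\sqrt n/\theta$, and $B(u)\le b:=\sqrt n(2+\sqrt n/\theta)$. The display now yields
$r^2\le b(\lambda-E(u))/(\theta\alpha)$.

Next let $u_0=u-\m(u)\ones$. Since $|\m(u)|=|\m(u)-\m(f)|\le r$, we have $\|u_0-f\|_2\le(1+\sqrt n)r$. The
unit vector nearest to $u_0$ is $P(u)$, so $\|P(u)-f\|_2\le2\|u_0-f\|_2\le2(1+\sqrt n)r$. We may take
$C=4(1+\sqrt n)^2b/(\theta\alpha)$.
\end{proof}

\begin{proof}[Proof of parts 1 and 2]
Under either test an accepted point has $D(h^k)<0$, and in particular $h^k\ne f^k$. Lemma \ref{lem:step}
then gives part 1. Summing \eqref{eq:step} over $k$ gives
$$
\sum_k\left(\|h^k-f^k\|_2^2+\|f^{k+1}-f^k\|_2^2\right)\le2C\,E(f^0).
$$
As $\|f^k\|_2=1$ and $|\m(h^k)|\le\|h^k-f^k\|_2$, the bound on $h^k$ and the three limits follow.

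The set $\Omega$ of accumulation points is compact and non-empty, and $\dist(f^k,\Omega)\to0$. Suppose
it splits into two non-empty compact pieces at distance $3d>0$. Eventually every iterate is within $d$ of
one of the pieces and every step is shorter than $d$. From then on the iterates stay near the same piece,
so the other piece contains no accumulation point, which is absurd. Hence $\Omega$ is connected. It is
either a single point, to which $f^k$ converges, or a continuum.
\end{proof}

\subsection*{The Critical Point Property}

We now bound the step from below by continuous functions of $(f,v)$. Let $F$ be whichever of $D$ and $Q$
defines the test. For $M\ge2$ define
$$
\psi_M(f,v):=\min\left\{-F(\Phi^M),\ \|\Phi^2-f\|_2,\ \ldots,\ \|\Phi^M-f\|_2\right\}.
$$

\begin{lemma}[Lower Bound on a Step]\label{lem:lower}
Let $(f,v)\in\K$ satisfy $H\ne f$, and let $h$ be the accepted inner iterate. Then
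$\|h-f\|_2\ge\psi_M(f,v)$ for every $M\ge2$. Under Assumption \ref{as:semi}, $\psi_M(f,v)>0$ for some
$M$.
\end{lemma}

\begin{proof}
If $\Phi^M$ fails the test then $\psi_M\le0$. If it passes, then $h$ is one of $\Phi^2,\ldots,\Phi^M$,
because $\Phi^1=f$ fails. This proves the first claim. For the second, choose $M$ so that $\Phi^M$ passes.
No $\Phi^m$ with $m\ge2$ equals $f$: otherwise the inner sequence would be periodic by Assumption
\ref{as:semi}, and its limit $H$ would be $f$.
\end{proof}

\begin{proof}[Proof of part 3]
If the algorithm stops, it does so at a critical point. Otherwise
$$
\psi_M(f^k,v^k)\le\|h^k-f^k\|_2\to0\qquad\text{for every }M.
$$
Since $\K$ is compact, any accumulation point $f^*$ of $\{f^k\}$ extends to an accumulation point
$(f^*,v^*)\in\K$ of the pairs $(f^k,v^k)$. Each $\psi_M$ is continuous by Assumption \ref{as:cont}, so
$\psi_M(f^*,v^*)\le0$ for all $M$. By Lemma \ref{lem:lower}, $H(f^*,v^*)=f^*$.
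\end{proof}

\section{Local Convergence from the Convexity of the Stopping Condition}

In this section the test is \eqref{T2}. We fix $f^*\in\Sn$ and write $\B_\epsilon=\B_\epsilon(f^*)$.
The next lemma says that a step which jumps over a sphere around $f^*$ could also have landed on it.

\begin{lemma}[Crossing a Sphere]\label{lem:cross}
If $f\in\B_\epsilon$ and some $z\in\A(f)$ lies outside $\B_\epsilon$, then there is $y\in\Sn$ with
$$
\|y-f^*\|_2=\epsilon\qquad\text{and}\qquad\|y-f\|_2^2\le C\big(E(f)-E(y)\big).
$$
\end{lemma}

\begin{proof}
Write $z=P(h)$ with $Q(h)<0$. By \eqref{eq:DQ}, $D\le Q\le0$ on the segment from $f$ to $h$, so Lemma
\ref{lem:step} applies to each of its points. In particular none of them is constant, and $P$ maps the
segment to a continuous path in $\Sn$ from $f$ to $z$. Some point $y=P(u)$ of this path is at distance
$\epsilon$ from $f^*$, and \eqref{eq:step} for this $u$ is the required inequality.
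\end{proof}

\begin{proof}[Proof of part 4]
(a) Take any $\epsilon>0$ so small that $E\ge E(f^*)$ on $\B_\epsilon$. If $f^j\in\B_\epsilon$ and
$z^j\notin\B_\epsilon$, Lemma \ref{lem:cross} gives
$$
\big(\epsilon-\|f^j-f^*\|_2\big)^2\le C\big(E(f^j)-E(f^*)\big).
$$
The left side tends to $\epsilon^2$ and the right side to $0$. Hence $z^j\in\B_\epsilon$ for all large
$j$.

(b) We may shrink $\epsilon$ so that $E>E(f^*)$ on $\B_\epsilon\setminus\{f^*\}$. By compactness there is
$\mu>E(f^*)$ such that $E(y)\ge\mu$ whenever $y\in\Sn$ and $\|y-f^*\|_2=\epsilon$. Choose
$\gamma\le\epsilon$ so that $E<\mu$ on $\B_\gamma$. If a run that starts in $\B_\gamma$ first left
$\B_\epsilon$ at $f^{k+1}$, Lemma \ref{lem:cross} would give the contradiction
$$
\mu\le E(y)\le E(f^k)\le E(f^0)<\mu.
$$

(c) Take $\epsilon$ as in (b), and also smaller than the absolute value of each non-zero entry of $f^*$.
Every $f\in\B_\epsilon$ has the same sign as $f^*$ at those entries, so $\langle v,f^*\rangle=\|f^*\|_1$
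for all $v\in\partial_0\|f\|_1$. If such an $f$ is critical, say $E(f)v\in\partial T(f)$, then
\eqref{eq:v} gives
$$
T(f^*)\ge T(f)+E(f)\langle v,f^*-f\rangle=E(f)\|f^*\|_1.
$$
Thus $E(f)\le E(f^*)$, which forces $f=f^*$. By (b) and part 3, a run that starts in $\B_\gamma$ has no
accumulation point other than $f^*$.
\end{proof}

This completes the proof of Theorem \ref{thm:main}.

\section{The Critical Point Property for Primal-Dual Solvers}

The experiments in \cite{BLUV13} use the primal-dual solver of Chambolle and Pock \cite{CP11}. The authors
point out that such solvers violate Assumption \ref{as:semi}, and they leave this case open. It has an even
more direct proof, which uses neither Assumption \ref{as:cont} nor Assumption \ref{as:semi}.

Write $T(u)=\|Ku\|_1$ with $(Ku)_{ij}=w_{ij}(u_i-u_j)$. Then $T(u)=\max_{\xi\in W}\langle\xi,u\rangle$,
where $W:=\{K^tp:\|p\|_\infty\le1\}$ is compact and convex.

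\begin{assumption}[Averaging]\label{as:avg}
There is $s>0$ such that every inner loop has the form
$$
\Phi^{m+1}=(1-s_m)\Phi^m+s_m\left(f+v-\xi^m/\lambda\right),\qquad
\xi^m\in W,\quad s_m\in[0,1],\quad s_1\ge s.
$$
\end{assumption}

The quantities $\xi^m$ and $s_m$ may depend on auxiliary variables and on earlier outer steps. This
dependence does not affect parts 1, 2, 4(a) and 4(b), whose proofs use only the convergence of the solver
and the test. With or without acceleration, the method of \cite{CP11} computes $p^{m+1}$ by a projection
onto the cube $\{\|p\|_\infty\le1\}$ and then sets
$$
\Phi^{m+1}=\frac{\Phi^m-\tau_mK^tp^{m+1}+\tau_m\lambda(f+v)}{1+\tau_m\lambda}.
$$
This has the required form, with $\xi^m=K^tp^{m+1}$ and $s_m=\tau_m\lambda/(1+\tau_m\lambda)$. Since
$\lambda\ge\alpha$, Assumption \ref{as:avg} holds whenever the initial step sizes $\tau_1$ are bounded
away from zero, however the dual variable is initialized. Dual projection methods correspond to $s_m=1$.

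\begin{theorem}\label{thm:pd}
Parts 3 and 4(c) of Theorem \ref{thm:main} remain true when Assumptions \ref{as:cont} and \ref{as:semi}
are replaced by Assumption \ref{as:avg}.
\end{theorem}

\begin{proof}
Since $\Phi^1=f$ and $W$ is convex, induction shows that for each $m\ge2$
$$
\Phi^m-f=t_m\left(v-\xi/\lambda\right)\quad\text{for some }\xi\in W,\qquad
t_m:=1-\prod_{j<m}(1-s_j)\ge s.
$$
If the algorithm does not stop at a critical point, part 2 therefore gives
$$
\dist\big(E(f^k)v^k,W\big)\le\frac{E(f^0)}{s}\,\|h^k-f^k\|_2\to0.
$$
So $E(f^*)v^*\in W$ at every accumulation point $(f^*,v^*)\in\K$ of the pairs $(f^k,v^k)$. This gives
$T(u)\ge E(f^*)\langle v^*,u\rangle$ for all $u$, and equality holds at $u=f^*$ by \eqref{eq:v}. Hence
$E(f^*)v^*\in\partial T(f^*)$, which proves part 3. The proof of 4(c) uses Assumptions \ref{as:cont} and
\ref{as:semi} only through part 3.
\end{proof}

\begin{remark}
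The alternating direction method of multipliers, also mentioned in \cite{BLUV13}, has a primal update that
need not take the form in Assumption \ref{as:avg}. We do not claim the critical point property for it.
\end{remark}

\end{document}
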